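# Emergence of Convolutional Structure in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments of Ingrosso and Goldt (2022) showed that a fully connected two-layer network can become convolutional. On translation-invariant non-Gaussian inputs, its neurons localize, share a filter, and tile the input. Existing analyses of this task treat a single neuron, so they cannot address sharing or tiling. In this paper, we prove all three properties for ReLU networks with many interacting neurons that nearly minimize the population loss with weight decay. For one-dimensional inputs of length $N$ with a small non-Gaussian gain $g$, wide networks undergo a phase transition at $g\asymp N^{-1/6}$. Above it, almost all first-layer weight lies on uniformly spread translates of one explicit localized filter. Below it, no filter is shared by a non-vanishing part of the network. We also prove that narrow networks with a linear skip connection acquire equal weights and equal spacing, so they become strided convolutions.

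## 1. Introduction

A convolutional layer has three defining properties: its filters are local, they are shared between neurons, and their copies tile the input. These properties are normally imposed by hand. A fully connected layer can express them but usually does not acquire them (d'Ascoli et al., 2019; Neyshabur, 2020). Ingrosso and Goldt (2022) found a simple task on which it does. The two classes have mean zero and differ in their correlation length. When the inputs are non-Gaussian, all three properties appear in the trained network.

The theory of this phenomenon stops at one neuron. Ingrosso and Goldt (2022) identify the many-neuron case, and in particular the role of repulsion between neurons in tiling, as an open direction. Lufkin et al. (2024) analyze a single ReLU neuron and study larger networks by simulation. Since sharing and tiling are relations between neurons, the following question is unanswered:

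<p align="center"><i>When does a fully connected network with many interacting neurons become convolutional?</i></p>

We answer it for near-optimal networks on the one-dimensional task of Ingrosso and Goldt at small gain. Our contributions are as follows.

- We prove localization, weight sharing, and tiling for every near-optimal wide ReLU network when $Ng^6\to\infty$. The shared filter is a hyperbolic secant with an explicit width. To our knowledge, this is the first proof of these three properties for a supervised fully connected network.
- We show that the exponent is sharp. When $Ng^6\to0$, near-optimal wide networks still classify accurately, but they share no filter.
- We show that narrow networks with a skip connection choose a stride. The repulsion between neurons forces their norms, and the gaps between their centers, to become equal.
- We prove a comparison lemma for the output variance of a network on non-Gaussian inputs. Its relative error does not grow with the width, which lets us resolve the small term of the loss that determines where the neurons sit.

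### 1.1 Related Work

**Empirical observations of convolutional structure.** Local connectivity can be induced in fully connected networks by special regularizers (Neyshabur, 2020) or by pruning (Pellegrini and Biroli, 2022). Ingrosso and Goldt (2022) obtained it from the data alone and showed that it disappears for Gaussian inputs with the same covariances. Harsh et al. (2020) observed tiling in restricted Boltzmann machines.

**Theoretical analyses of convolutional structure.** Ingrosso and Goldt (2022) traced the localization of one cubic neuron to the fourth cumulant of the inputs. Lufkin et al. (2024) derived effective early-time dynamics for one ReLU neuron and related localization to negative excess kurtosis. The idea that fourth-order statistics drive localization is due to these works. Sengupta et al. (2018) derived tiling receptive fields for an unsupervised similarity-matching objective.

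Other works use the symmetry of a task to obtain Fourier features (Marchetti et al., 2024) or an invariant distribution of neurons (Maass and Fontbona, 2024). Symmetry alone does not give weight sharing, since our two regimes have the same symmetry.

### 1.2 Notation

Vectors are indexed by the ring $\mathbb Z_N$, and $(\tau_j\mathbf u)_i=u_{i-j}$. Frequencies $k$ range over $\frac{2\pi}{N}\mathbb Z\cap(-\pi,\pi]$, and $\hat{\mathbf u}(k)=\sum_ju_je^{-ijk}$. For a unit vector $\mathbf u$, we define the probability vector $\nu_{\mathbf u}(k)=|\hat{\mathbf u}(k)|^2/N$ and
$$K(\mathbf u)=\sum_j(u_{j+1}-u_j)^2\asymp\sum_kk^2\nu_{\mathbf u}(k),\qquad I(\mathbf u)=\|\mathbf u\|_4^4 .$$
Summing the increments of $u_j^2$ from its smallest value gives
$$I(\mathbf u)\le\|\mathbf u\|_\infty^2\le 1/N+2\sqrt{K(\mathbf u)}.\tag{1}$$
Norms without a subscript are Euclidean. All limits are as $N\to\infty$. The positive constants $c,C$ do not depend on $N$, on the gain, or on the width.

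## 2. Problem Setup

**Data distribution.** We use the nonlinear Gaussian process of Ingrosso and Goldt (2022). Fix correlation lengths $0<\xi_-<\xi_+$ and let $g\ge0$ be the gain. A sample $(\mathbf x,y)$ is generated as follows.

1. Draw $y$ uniformly from $\{\pm1\}$.
2. Draw $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf\Gamma_y)$, where $(\mathbf\Gamma_y)_{ij}=\sum_{l\in\mathbb Z}\exp(-(i-j+lN)^2/\xi_y^2)$.
3. Set $x_j=h(z_j)$, where $h(z)=c_g\int_0^ze^{-g^2t^2/2}dt$.

Thus $h$ is a rescaled error function, and $g=0$ gives Gaussian inputs. The constant $c_g=1+O(g^2)$ is chosen so that $h$ of a standard Gaussian has variance one. The eigenvalues of $\mathbf\Gamma_y$ are
$$s_y(k)=\sum_{j\in\mathbb Z}e^{-j^2/\xi_y^2}\cos(jk)>0.$$
We write $d(k)=\sqrt{s_+(k)}-\sqrt{s_-(k)}$. Then $d(0)>0$, and Appendix A shows that $d''(0)<0$.

**Learner model.** The learner is a fully connected network with $m$ neurons,
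$$f(\mathbf x)=b+\langle\mathbf w_0,\mathbf x\rangle+\sum_{r=1}^m\alpha_r\max\{0,\langle\mathbf w_r,\mathbf x\rangle\}.$$
The skip connection $\mathbf w_0$ is optional: it is either trained or fixed at zero.

**Training objective.** We use the population square loss with weight decay,
$$\mathcal L=\frac12\mathbb E\,(y-f(\mathbf x))^2+\frac\lambda4\sum_{r=1}^m\left(\alpha_r^2+\|\mathbf w_r\|^2\right).$$
The penalty is rotation invariant, so it has no preference for local filters.

**Training algorithm.** Our results apply to any procedure that nearly minimizes $\mathcal L$. One example is sampling from the Gibbs distribution $\propto e^{-\beta\mathcal L}$, which is the equilibrium law of noisy gradient flow.

## 3. Main Results

We fix $\xi_\pm$ and $\lambda$, and let $g$ and $m$ depend on $N$.

**Condition 3.1.**

(a) The inputs are weakly non-Gaussian: $g^2\log N\to0$.

(b) The weight decay does not force the network to zero: $0<\lambda<d(0)/\sqrt{2\pi}$.

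(c) Either $s_+(0)\ge4s_-(0)$, or the output weights $\alpha_r$ are constrained to be nonnegative.

Part (c) selects the neurons that detect the class with the longer correlations. With nonnegative output weights, every pair $\xi_-<\xi_+$ is allowed.

**Definition 3.2.** A network is *near-optimal* if $\mathcal L\le\inf\mathcal L+1/N$. The *direction* and the *share* of neuron $r\in[m]$ are
$$\mathbf u_r=\frac{\mathbf w_r}{\|\mathbf w_r\|},\qquad\mu_r=\frac{\|\mathbf w_r\|^2}{\sum_{s=1}^m\|\mathbf w_s\|^2}.$$
A zero neuron is given an arbitrary direction. For $g>0$, the *reference filter* is the unit vector $\mathbf p$ with
$$p_j\propto\operatorname{sech}(j/\ell)\quad(-N/2<j\le N/2),\qquad \ell=\frac{6\,|d''(0)|}{\left(s_+(0)^{3/2}-s_-(0)^{3/2}\right)g^2}.$$

Let $\varepsilon=\min\{(Ng^2)^{-1},N^{-2/3}\}$. Our first theorem concerns wide networks. Its width assumption holds for every $m\ge N$.

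**Theorem 3.3.** Suppose that Condition 3.1 holds, that $m\varepsilon\to\infty$, and that $Ng^6$ tends to $0$ or to $\infty$. With or without the skip connection, every sequence of near-optimal networks satisfies the following.

1. The test error is $\mathbb P[yf(\mathbf x)\le0]=O(\varepsilon)$.

2. Convolutional regime: If $Ng^6\to\infty$, there are centers $c_r\in\mathbb Z_N$ and signs $\sigma_r$ such that:

   (a) *(Localization and weight sharing)*
   $$\sum_r\mu_r\|\mathbf u_r-\sigma_r\tau_{c_r}\mathbf p\|^2\to0 .$$

   (b) *(Tiling)* For every fixed $t>0$,
   $$\frac1N\int_0^N\Big|\frac{N}{t\ell}\sum_{r:\,c_r\in[z,z+t\ell)}\mu_r-1\Big|\,dz\to0 .$$

3. Non-convolutional regime: If $Ng^6\to0$, then
$$\sup_{\|\mathbf q\|=1}\ \sum_r\mu_r\max_j\langle\mathbf u_r,\tau_j\mathbf q\rangle^2\to0 .$$

Statement 2(a) says that the first layer uses one filter, of width $\ell=o(N^{1/3})$. Statement 2(b) says that the copies of this filter are evenly spread, even on windows that are a small fraction of its width. Statement 3 excludes any bounded number of shared filters, localized or not.

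Our second theorem concerns networks with a bounded number of neurons per filter width.

**Theorem 3.4.** Suppose that Condition 3.1 holds, that $Ng^6\to\infty$, that $N/(m\ell)\to\Delta\in(0,\infty)$, and that the skip connection is trained. Then every sequence of near-optimal networks satisfies Statements 1 and 2(a). Moreover, numbering the neurons so that $c_1\le\dots\le c_m\le c_{m+1}:=c_1+N$,
$$\sum_{r=1}^m\Big|\mu_r-\frac1m\Big|\to0,\qquad\frac1m\sum_{r=1}^m\Big|\frac{c_{r+1}-c_r}{N/m}-1\Big|\to0 .$$

Both theorems apply to noisy training at equilibrium.

**Proposition 3.5.** Let $n$ be the number of parameters. If $\beta\ge CNn\log n$, a Gibbs sample is near-optimal with probability at least $1-e^{-n}$.

The results show two effects that a single neuron cannot exhibit.

**Repulsion creates the stride.** The output variance is smaller when neurons are less correlated. Theorem 3.4 shows that this makes almost all gaps equal to $(1+o(1))N/m$. Neurons placed independently at random would have gaps that fluctuate on the scale of their mean.

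**Repulsion can also destroy the shared filter.** By Lemma 4.3 below, $\mathbf p$ is asymptotically the best single filter as soon as $g\gg N^{-1/2}$. Yet for $N^{-1/2}\ll g\ll N^{-1/6}$, a wide network does not use it. The best single filter therefore does not determine what the network learns.

## 4. Proof Overview

We first split the objective into a one-neuron term and an interaction term. We then compare the two in each regime. Complete proofs are in Appendices A–D.

### 4.1 Decomposition of the Objective

Put $a_r=\alpha_r\|\mathbf w_r\|/2$. Neuron $r$ computes $a_r|\langle\mathbf u_r,\mathbf x\rangle|+a_r\langle\mathbf u_r,\mathbf x\rangle$. Define
$$G(\mathbf u)=\mathbb E\big[y|\langle\mathbf u,\mathbf x\rangle|\big],\quad G^*=\max_{\|\mathbf u\|=1}G(\mathbf u),\quad\bar\lambda=\frac\lambda{G^*},\quad a^*=\frac{1-\bar\lambda}{G^*},$$
and
$$M=\sum_ra_rG(\mathbf u_r),\quad D=\sum_r\big(|a_r|G^*-a_rG(\mathbf u_r)\big),\quad V=\mathbb E\operatorname{Var}\Big(\sum_ra_r|\langle\mathbf u_r,\mathbf x\rangle|\ \Big|\ y\Big).$$
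Each class is symmetric under $\mathbf x\mapsto-\mathbf x$. Hence $f$ is an orthogonal sum of $yM$, a constant, a linear function, and an even fluctuation with second moment $V$. Rewriting weight decay as an $\ell_1$ penalty (Neyshabur et al., 2015) and completing the square gives
$$\mathcal L-\mathcal L_0=\tfrac12(1-\bar\lambda-M)^2+\bar\lambda D+\tfrac12V+Z.\tag{2}$$
Here $\mathcal L_0=\bar\lambda-\bar\lambda^2/2$ and
$$Z=\tfrac12(\mathbb Ef)^2+\tfrac12\mathbb E\Big\langle\mathbf w_0+\sum_ra_r\mathbf u_r,\mathbf x\Big\rangle^2+\tfrac\lambda4\sum_r(|\alpha_r|-\|\mathbf w_r\|)^2 .$$

The next lemma describes the one-neuron term $D$. Define
$$e(k)=\sum_{y=\pm1}y\,\frac{s_y(0)-s_y(k)}{2\sqrt{2\pi s_y(0)}},\quad A=\frac{|d''(0)|}{2\sqrt{2\pi}},\quad B=\frac{s_+(0)^{3/2}-s_-(0)^{3/2}}{6\sqrt{2\pi}} .$$
Note that $Bg^2=2A/\ell$.

**Lemma 4.1.** We have $e(k)\ge ck^2$ and $e(k)=Ak^2+O(k^4)$. There is a number $G_0=d(0)/\sqrt{2\pi}+o(1)$ such that every unit vector $\mathbf u$ satisfies, with $K=K(\mathbf u)$ and $I=I(\mathbf u)$,
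$$G(\mathbf u)\le G_0-cK+Cg^2I,\tag{3}$$
$$G(\mathbf u)=G_0-\sum_ke(k)\nu_{\mathbf u}(k)+Bg^2I+O\big(K^2+g^2K+g^2K^{1/2}I^{3/4}+g^4I\big).\tag{4}$$
If $s_+(0)\ge4s_-(0)$, then also $G(\mathbf u)\ge-G^*+c$.

By (3), and by (4) for the constant vector, $G^*=G_0+o(1)$. Hence $\bar\lambda$ and $a^*$ have positive limits, and every term of (2) is nonnegative for large $N$.

The next lemma describes the interaction term $V$. Let $v_y(\mathbf u)$ be the variance of $\langle\mathbf u,\mathbf x\rangle$ in class $y$, and let $\rho_y(\mathbf u,\mathbf u')$ be its correlation with $\langle\mathbf u',\mathbf x\rangle$. For standard Gaussians with correlation $\rho$, the covariance of their absolute values is the classical function
$$\Phi(\rho)=\frac2\pi\Big(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\Big)=\frac{\rho^2}{\pi}+\frac{\rho^4}{12\pi}+\cdots .$$
It is even, and all its Taylor coefficients are nonnegative.

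**Lemma 4.2.** If $a_r\ge0$ and $\sum_ra_r\le C$, then, uniformly in the width,
$$V=(1+O(g^2))\tilde V+O(N^{-2}),\qquad\tilde V=\frac12\sum_y\sum_{r,s}a_ra_s\sqrt{v_y(\mathbf u_r)v_y(\mathbf u_s)}\ \Phi\big(\rho_y(\mathbf u_r,\mathbf u_s)\big).$$

Every term of $\tilde V$ is nonnegative, so the interaction is repulsive.

### 4.2 Proof Sketch of Statement 2 in Theorem 3.3 and of Theorem 3.4

Expansion (4) is a discrete form of the energy of the cubic Schrödinger equation. Its ground state identifies the best filter.

**Lemma 4.3.** Suppose that $Ng^2\to\infty$.

(i) If unit vectors $\mathbf u$ satisfy $G(\mathbf u)\ge G^*-o(g^4)$, then $\min_{j,\pm}\|\mathbf u\pm\tau_j\mathbf p\|\to0$.

(ii) There is a unit vector $\mathbf u^*$ with
$$G(\mathbf u^*)\ge G^*-N^{-2},\quad\|\mathbf u^*-\mathbf p\|\to0,\quad K(\mathbf u^*)\le C\ell^{-2},\quad\|\hat{\mathbf u}^*\|_\infty\le C\sqrt\ell .$$

Let $L=N/\ell$. Evenly spaced translates of $\mathbf u^*$ give $\mathcal L-\mathcal L_0=O(1/L)$. This is $o(g^4)$ exactly when $Ng^6\to\infty$. In that case, Lemma 4.3(i) forces almost all the weight onto translates of $\pm\mathbf p$.

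Two such translates at distance $x\ell$ interact through the potential
$$P(x)=\Phi(x/\sinh x).$$
Let $E(\Delta)=\Delta\sum_{n\in\mathbb Z}P(n\Delta)$, extended continuously by $E(0)=\int P$. The remaining step is a weighted stability version of the universal optimality of the integer lattice (Cohn and Kumar, 2007).

**Lemma 4.4.** Let $x_1,\dots,x_m$ be points in cyclic order on a circle of length $L\to\infty$, with probability weights $\mu'_r$. Suppose that $L/m\to\Delta\in[0,\infty)$ and
$$\mathcal E:=\sum_{r,s}\sum_{n\in\mathbb Z}\mu_r'\mu_s'P(x_r-x_s+nL)\le\frac{E(\Delta)+o(1)}L .$$

(i) If $\Delta=0$, then for every $t>0$,
$$\frac1L\int_0^L\Big|\frac Lt\sum_{x_r\in[x,x+t)}\mu_r'-1\Big|\,dx\to0.$$

(ii) If $\Delta>0$, then $\sum_r|\mu_r'-1/m|\to0$ and $\frac1m\sum_r|\gamma_r-1|\to0$, where $\gamma_r=(x_{r+1}-x_r)m/L$.

### 4.3 Proof Sketch of Statement 3 in Theorem 3.3

When $Ng^6\to0$, the quartic term of (4) is negligible. The term $D$ and the $\rho^2$ part of $\tilde V$ are then bounded below by a function of the network's average power spectrum. Neurons with random Fourier phases attain this bound and make the $\rho^4$ part negligible. Every near-optimal network must therefore have a negligible $\rho^4$ part. A shared filter would violate this, because its translates fall into only $O(N^{2/3})$ strongly correlated groups.

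## 5. Conclusions

We determined when near-optimal two-layer ReLU networks become convolutional on the one-dimensional task of Ingrosso and Goldt at small gain. The fourth cumulant of the inputs selects the filter, and repulsion between neurons arranges its copies. The balance between these effects gives a transition at $g\asymp N^{-1/6}$.

Our results concern the population objective, and we do not bound the time that gradient methods need to nearly minimize it. Large gain, hidden biases, two-dimensional inputs, and the critical window $Ng^6\asymp1$ remain open. Condition 3.1(c) also excludes the second, oscillatory group of neurons seen in the original experiments.

## Impact Statement

This work is theoretical. It may help explain which architectural constraints can be learned from data and which need to be imposed.

## A. Key Lemmas

We work in one class and drop $y$ when possible. Let $\mathbf\Sigma$ be the covariance of $\mathbf x$, let $\tilde s(k)$ be its eigenvalues, and let $\varphi(\mathbf t)=\mathbb Ee^{i\langle\mathbf t,\mathbf x\rangle}$. Joint cumulants are denoted by $\kappa$, and odd ones vanish.

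For $g=0$ the Gaussian formulas are exact, so we assume $g>0$ when estimating corrections to them. By Condition 3.1(a), $e^{-c/g^2}=o(g^4N^{-2})$ for every fixed $c>0$.

**Lemma A.1.** For all $n\ge2$,
$$\sum_{j_2,\dots,j_n}|\kappa(x_0,x_{j_2},\dots,x_{j_n})|\le n!\,C^ng^{n-2}.\tag{5}$$
Moreover, $\Sigma_{ij}=(1+O(g^2))\Gamma_{ij}$ uniformly. For a unit vector $\mathbf u$, the fourth cumulant of $\langle\mathbf u,\mathbf x\rangle$ is
$$\kappa_4=-4g^2s(0)^3I+O\big(g^2K^{1/2}I^{3/4}+g^4I\big).\tag{6}$$

*Proof.* The tree formula for Gaussian cumulants (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995) states that
$$\kappa(h(z_{j_1}),\dots,h(z_{j_n}))=\sum_T\prod_{\{a,b\}\in T}\Gamma_{j_aj_b}\ \mathbb E_T\prod_{a=1}^nh^{(\deg_Ta)}(\zeta_a).$$
The sum is over trees on $[n]$. Under $\mathbb E_T$, the vector $\zeta$ is a probability mixture of centered Gaussian vectors whose coordinates have variance $\Gamma_{00}$.

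Since $e^{-t^2/2}$ is the Gaussian characteristic function, $\|h^{(l)}\|_\infty\le c_gg^{l-1}(l-1)!$. There are $(n-2)!/\prod_a(l_a-1)!$ trees with degrees $l_a$, and at most $4^n$ degree sequences. Also $\sum_a(l_a-1)=n-2$. Summing the edge factors over $j_2,\dots,j_n$ gives $s(0)^{n-1}$. This proves (5).

In every fixed Gaussian $L^p$ norm,
$$h'=1+O(g^2),\qquad h''=O(g^2),\qquad h'''=-g^2+O(g^4).$$
The case $n=2$ gives the claim about $\mathbf\Sigma$. For $n=4$, only the four stars contribute at order $g^2$. By Hölder's inequality,
$$\kappa_4=-4g^2\sum_ju_j(\mathbf\Gamma\mathbf u)_j^3+O(g^4I).$$
Now (6) follows from $\|\mathbf\Gamma\mathbf u\|_4\le C\|\mathbf u\|_4$ and $\|\mathbf\Gamma\mathbf u-s(0)\mathbf u\|_4\le\|\mathbf\Gamma\mathbf u-s(0)\mathbf u\|\le C\sqrt K$. ∎

In particular, $\tilde s(k)=s(k)+O(g^2)\asymp1$. Let $R=c_0/g$, where $c_0$ is a sufficiently small constant.

**Lemma A.2.** If $\|\mathbf t\|_\infty\le2R$, then
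$$\varphi(\mathbf t)=\exp\big(-\tfrac12\mathbf t^\top\mathbf\Sigma\mathbf t+\Psi(\mathbf t)\big),\qquad|\Psi(\mathbf t)|\le Cg^2\|\mathbf t\|_4^4\le\tfrac14\mathbf t^\top\mathbf\Sigma\mathbf t,$$
where $\Psi$ is the convergent series of cumulant terms of order at least four. For every $\mathbf t\in\mathbb R^N$,
$$|\varphi(\mathbf t)|\le C\exp\big(-c\min\{\|\mathbf t\|^2,g^{-2}\}\big).\tag{7}$$

*Proof.* By (5) and Hölder's inequality, the $n$-th cumulant of $\langle\mathbf t,\mathbf x\rangle$ is at most $n!C^ng^{n-2}\|\mathbf t\|_n^n$ in absolute value. The series therefore converges geometrically, and it represents $\varphi$ by analytic continuation. This proves the first claim, and also (7) when $\|\mathbf t\|_\infty\le2R$.

Otherwise, by symmetry we may assume that $t_j>2R$ for some $j$. Given the other coordinates of $\mathbf z$, the variable $z_j$ is Gaussian with variance $\sigma^2\asymp1$. Its conditional mean is at most $1/(2g)$ in absolute value, except with probability $Ce^{-c/g^2}$.

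In the conditional expectation of $e^{it_jh(z_j)}$, move the segment $[-1/g,1/g]$ of the contour up to height $c_1/g$, where $c_1\le1/4$ is small. In the resulting rectangle,
$$\operatorname{Im}h(x+i\eta)=c_g\int_0^\eta e^{-g^2(x^2-t^2)/2}\cos(g^2xt)\,dt\ge\eta/4 .$$
On the top side, the integrand is at most $C\exp\big(-(c_0c_1/2-c_1^2/(2\sigma^2))/g^2\big)$. On the vertical sides and the remaining real rays, $|e^{it_jh}|\le1$, and the Gaussian density contributes at most $Ce^{-c/g^2}$. This proves (7). ∎

We repeatedly use the identity
$$|S|=\frac2\pi\int_0^\infty\frac{1-\cos tS}{t^2}\,dt.\tag{8}$$

### A.1 Proof of Lemma 4.1

With $q=e^{-1/\xi^2}$, Jacobi's triple product gives
$$\frac{s(k)}{s(0)}=\prod_{n\ge1}\Big(1-\frac{2q^{2n-1}(1-\cos k)}{(1+q^{2n-1})^2}\Big).$$
Each factor is positive and nonincreasing in $q$. Hence
$$\frac{s_+(k)}{s_+(0)}\le\frac{s_-(k)}{s_-(0)}\le1-ck^2.\tag{9}$$
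This implies $e(k)\ge ck^2$. Taylor expansion gives $e(k)=-d''(0)k^2/(2\sqrt{2\pi})+O(k^4)$, so $d''(0)<0$.

Let $v=v_y(\mathbf u)$. For $t\le R$, Lemma A.2 and (5) give
$$\varphi(t\mathbf u)=e^{-vt^2/2}\Big(1+\frac{\kappa_4t^4}{24}\Big)+O\big(g^4I\,(t^6+t^8)e^{-vt^2/4}\big).\tag{10}$$
Insert this in (8) and use (7) for $t>R$. We obtain
$$F_y(\mathbf u):=\mathbb E\big[|\langle\mathbf u,\mathbf x\rangle|\,\big|\,y\big]=\sqrt{\frac2\pi}\Big(\sqrt v-\frac{\kappa_4}{24v^{3/2}}\Big)+O(g^4I).\tag{11}$$

We have $G=(F_+-F_-)/2$. Set
$$G_0=\frac{\sqrt{\tilde s_+(0)}-\sqrt{\tilde s_-(0)}}{\sqrt{2\pi}},\qquad v_y^0=\sum_ks_y(k)\nu_{\mathbf u}(k).$$
The entrywise comparison of $\mathbf\Sigma$ and $\mathbf\Gamma$ gives $\tilde s_y(0)-v_y=(1+O(g^2))(s_y(0)-v_y^0)$. Consequently,
$$\sqrt{v_y}-\sqrt{\tilde s_y(0)}=\sqrt{v_y^0}-\sqrt{s_y(0)}+O(g^2K).$$
By (9),
$$\sqrt{v_+^0}-\sqrt{v_-^0}\le d(0)\sqrt{v_+^0/s_+(0)}\le d(0)-cK.$$
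Together with (11) and $|\kappa_4|\le Cg^2I$, this proves (3). Linearizing the square roots, with error $O(K^2)$, and using (6) proves (4).

Finally, $\sqrt{2\pi}\,G(\mathbf u)\ge\min_k\sqrt{s_+(k)}-\sqrt{s_-(0)}-o(1)$. If $s_+(0)\ge4s_-(0)$, then $\sqrt{s_-(0)}\le d(0)=\sqrt{2\pi}\,G^*+o(1)$. The last claim follows. ∎

### A.2 Proof of Lemma 4.2

Fix unit vectors $\mathbf u,\mathbf u'$. Let $S=\langle\mathbf u,\mathbf x\rangle$ and $S'=\langle\mathbf u',\mathbf x\rangle$ have variances $v,v'$ and correlation $\rho$.

**Mixed cumulants.** With $C$ as in (5), define
$$\omega(j)=\sum_{n\ge4}\frac{\sum_{j_3,\dots,j_n}|\kappa(x_0,x_j,x_{j_3},\dots,x_{j_n})|}{n!\,(2C)^ng^{n-2}},\qquad Q(\mathbf u,\mathbf u')=\sum_{i,j}\omega(j-i)\,u_i^2u_j'^2 .$$
Then $\|\omega\|_1\le1$ and $Q\le1$. Let $\kappa_{a,b}$ be the joint cumulant of $a\ge1$ copies of $S$ and $b\ge1$ copies of $S'$, where $n=a+b\ge4$. We claim that
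$$|\kappa_{a,b}|\le n!(2C)^ng^{n-2}\sqrt Q,\qquad\text{and}\qquad|\kappa_{a,b}|\le n!(2C)^ng^{n-2}Q\ \text{ if }a,b\ge2.\tag{12}$$
To see this, expand $\kappa_{a,b}$ in coordinates. For the first bound, keep one product $u_iu_j'$ and one further factor, bound the rest by one, and apply Cauchy–Schwarz with weights $|\kappa|$. For the second, keep two products $u_iu'_j$ and bound their product by the mean of their squares.

**One pair of neurons.** We show that
$$\big|\operatorname{Cov}(|S|,|S'|)-\sqrt{vv'}\,\Phi(\rho)\big|\le Cg^2(\rho^2+Q)+Ce^{-c/g^2}.\tag{13}$$
The Gaussian Poincaré inequality gives $\|\langle\mathbf u,\mathbf x-\mathbf z\rangle\|_{L^2}\le Cg^2$. Since $\Phi$ is Lipschitz, the left side of (13) is always $O(g^2)$. This settles the case $|\rho|\ge1/2$.

Let $|\rho|<1/2$. By (8),
$$\operatorname{Cov}(|S|,|S'|)=\frac4{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{\operatorname{Cov}(\cos tS,\cos t'S')}{t^2t'^2}\,dt\,dt'.$$
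Put $T=t^2+t'^2$, and note that $\|t\mathbf u\pm t'\mathbf u'\|^2\ge cT$.

If $t>R$, the numerator is at most $Ce^{-c/g^2}$ by (7). It is also at most $Ct'^2$. Hence this region contributes $Ce^{-c/g^2}$, after decreasing $c$. The same holds for $t'>R$, and for the Gaussian pair with the same covariance.

If $t,t'\le R$, the numerator equals
$$\varphi(t\mathbf u)\,\varphi(t'\mathbf u')\,(e^{X}\cosh Y-1).$$
Here $X$ collects the mixed cumulant terms with $a,b$ even, and $Y$ collects those with $a,b$ odd. Let $Y_0=-\rho\sqrt{vv'}\,tt'$. Summing (12) gives
$$|X|\le Cg^2Q\,t^2t'^2,\qquad|Y-Y_0|\le Cg^2\sqrt Q\,tt'\,T .$$
Also $\psi:=\Psi(t\mathbf u)+\Psi(t'\mathbf u')$ satisfies $|\psi|\le Cg^2T^2$. The numerator minus its Gaussian counterpart is
$$e^{-(vt^2+v't'^2)/2}\Big\{e^\psi\big[(e^X-1)\cosh Y+\cosh Y-\cosh Y_0\big]+(e^\psi-1)(\cosh Y_0-1)\Big\}.$$
We have $|Y_0|\le(vt^2+v't'^2)/4$. For small $c_0$, we also have $|\psi|+|X|+|Y-Y_0|\le(vt^2+v't'^2)/8$. Using $|\sinh x|\le|x|e^{|x|}$, the displayed difference is at most
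$$Cg^2(\rho^2+Q)\,t^2t'^2(1+T)^2e^{-cT}$$
in absolute value. Integrating proves (13).

**All pairs.** Let $\mathbf W=\sum_ra_r\mathbf u_r\mathbf u_r^\top$ and $\rho_{rs}=\rho_y(\mathbf u_r,\mathbf u_s)$. Then
$$\sum_{r,s}a_ra_sQ(\mathbf u_r,\mathbf u_s)=\sum_{i,j}\omega(j-i)W_{ii}W_{jj}\le\|\mathbf W\|_F^2\le C\|\mathbf\Sigma^{1/2}\mathbf W\mathbf\Sigma^{1/2}\|_F^2\le C\sum_{r,s}a_ra_s\rho_{rs}^2 .$$
The last sum is at most $C\tilde V$, because $\Phi(\rho)\ge\rho^2/\pi$. Summing (13) over pairs and classes proves the lemma. ∎

### A.3 Networks with Small Excess Loss

For a set $\mathcal S$ of neurons, let $\tilde V(\mathcal S)$ be the part of $\tilde V$ with $r,s\in\mathcal S$.

**Lemma A.3.** Suppose that $\mathcal L-\mathcal L_0=O(\varepsilon)$. Then the test error is $O(\varepsilon)$, and
$$\sum_r\big|\mu_r-|a_r|/a^*\big|\to0,\qquad\sum_{a_r<0}|a_r|=O(\varepsilon).$$
Moreover, $V\ge(1-o(1))\tilde V(\mathcal S)-o(\varepsilon)$ for every set $\mathcal S$ of neurons with $a_r>0$.

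*Proof.* By (2), the terms $D$, $V$ and $Z$ are $O(\varepsilon)$, and $M=1-\bar\lambda+o(1)$. Since $\mathbb E(f-yM)^2\le V+2Z$, Markov's inequality bounds the test error.

Next, $\sum_r|a_r|=(M+D)/G^*=a^*+o(1)$. Cauchy–Schwarz and $Z\to0$ give $\sum_r\big|\|\mathbf w_r\|^2-2|a_r|\big|\to0$. This proves the claim about the shares.

By Lemma 4.1, a neuron with $a_r<0$ contributes at least $c|a_r|$ to $D$. These neurons therefore have total weight $O(\varepsilon)$. Deleting them changes $\sqrt V$ by $O(\varepsilon)$, and hence changes $V$ by $o(\varepsilon)$. Apply Lemma 4.2 to the remaining neurons and drop the nonnegative terms outside $\mathcal S$. ∎

## B. Analysis of the Convolutional Regime

### B.1 Proof of Lemma 4.3

We use the following classical fact (Cazenave and Lions, 1982). Over real $U\in H^1(\mathbb R)$ with $\|U\|_2=1$, the maximum of $2\int U^4-\int U'^2$ is $1/3$. It is attained exactly at the translates of $\pm2^{-1/2}\operatorname{sech}$. Every maximizing sequence converges in $H^1$ to this function after translations and sign changes.

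**Part (i).** Applying (4) to $\mathbf p$ and evaluating the Riemann sums gives
$$G^*\ge G(\mathbf p)=G_0+(A/3+o(1))\ell^{-2}.\tag{14}$$
Let $G(\mathbf u)\ge G^*-o(g^4)$. By (1) and (3), $K(\mathbf u)\le C\ell^{-2}$ and $\|\mathbf u\|_\infty^2\le C/\ell$. The error in (4) is therefore $o(\ell^{-2})$.

Let $\bar{\mathbf u}$ be the projection of $\mathbf u$ onto the frequencies $|k|\le\ell^{-1/8}$. Then $\|\mathbf u-\bar{\mathbf u}\|_4\le\|\mathbf u-\bar{\mathbf u}\|\le C\ell^{-7/8}$, so $\|\bar{\mathbf u}\|_4^4=I(\mathbf u)+o(1/\ell)$. Since $e\ge0$, we also have $\sum_ke(k)\nu_{\mathbf u}(k)\ge(A-o(1))K(\bar{\mathbf u})$. Thus (4) and (14) imply
$$2\ell\|\bar{\mathbf u}\|_4^4-\ell^2K(\bar{\mathbf u})\ge1/3-o(1).$$

Cut the ring at a site where $\bar u_j^2\le1/N$. Let $U$ interpolate linearly between the values $U(j/\ell)=\sqrt\ell\,\bar u_j$. Its endpoint values are $o(1)$, and we extend it to zero by linear pieces of unit length. Then
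$$\int U^2=1+o(1),\qquad\int U^4=\ell\|\bar{\mathbf u}\|_4^4+o(1),\qquad\int U'^2=\ell^2K(\bar{\mathbf u})+o(1).$$
So $U/\|U\|_2$ is a maximizing sequence. Convergence in $H^1$ implies convergence of the sampled vectors in Euclidean norm. This proves (i).

**Part (ii).** Define
$$F_y^R(\mathbf u)=\frac2\pi\int_0^R\frac{1-\varphi_y(t\mathbf u)}{t^2}\,dt+\frac2{\pi R}.$$
By (7), it differs from $F_y$ by $O(e^{-c/g^2})$ on the unit sphere. Let $\mathbf u=\mathbf u^*$ maximize $(F_+^R-F_-^R)/2$ on the sphere. After a shift and a sign change, the first three claims follow from part (i) and its proof.

It remains to bound $\hat{\mathbf u}$. By Lemma A.2, $\nabla F_y^R(\mathbf u)=\theta_y\mathbf\Sigma_y\mathbf u+\mathbf n_y$, where
$$\theta_y=\frac2\pi\int_0^R\varphi_y(t\mathbf u)\,dt,\qquad\mathbf n_y=-\frac2\pi\int_0^R\varphi_y(t\mathbf u)\nabla\Psi_y(t\mathbf u)\,\frac{dt}t .$$
Estimate (5) and Hölder's inequality give $\|\nabla\Psi_y(t\mathbf u)\|_1\le Cg^2t^3\|\mathbf u\|_3^3$. Since $\|\mathbf u\|_3^3\le\|\mathbf u\|_\infty$, we get $\|\mathbf n_y\|_1\le C\ell^{-3/2}$. Estimate (10) gives
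$$\theta_y=\sqrt{\frac2{\pi v_y}}\Big(1+\frac{\kappa_4}{8v_y^2}\Big)+o(g^4).\tag{15}$$
Integration by parts gives $\langle\nabla F_y^R(\mathbf u),\mathbf u\rangle=F_y^R(\mathbf u)-2\varphi_y(R\mathbf u)/(\pi R)$. Hence the Lagrange multiplier at the maximum is $\zeta=G(\mathbf u)+o(g^4)$. In Fourier coordinates, the first-order condition reads
$$H(k)\hat{\mathbf u}(k)=\tfrac12\big(\hat{\mathbf n}_+(k)-\hat{\mathbf n}_-(k)\big),\qquad H(k)=\zeta-\tfrac12\sum_yy\,\theta_y\tilde s_y(k).$$
We have $H(k)-H(0)=2e(k)+o(1)k^2\ge0$. Moreover, (11), (15), (4) and (14) give
$$H(0)=-2\sum_ke(k)\nu_{\mathbf u}(k)+4Bg^2I+o(g^4)\ge2(G(\mathbf u)-G_0)-o(g^4)\ge c\ell^{-2}.$$
Therefore $|\hat{\mathbf u}(k)|\le C\ell^2\ell^{-3/2}=C\sqrt\ell$. ∎

### B.2 Proof of Lemma 4.4

The function $x/\sinh x=\prod_{n\ge1}(1+x^2/(\pi n)^2)^{-1}$ is a mixture of Gaussians $e^{-tx^2}$ with $t>0$. The Taylor coefficients of $\Phi$ are nonnegative and summable, and $\Phi(0)=0$. Hence
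$$P(x)=\int e^{-tx^2}\varrho(dt)$$
for a finite nonzero measure $\varrho$ on $(0,\infty)$. In particular, $P$ is decreasing in $|x|$. It also decays exponentially, and its Fourier transform $\hat P$ is continuous and strictly positive.

**Part (i).** Let $\hat\mu(l)=\sum_r\mu_r'e^{-2\pi ilx_r/L}$. Then
$$L\mathcal E=\sum_{l\in\mathbb Z}\hat P(2\pi l/L)|\hat\mu(l)|^2.$$
The term $l=0$ equals $E(0)$, so the sum of the other terms tends to zero.

Let $\chi$ be integrable with compactly supported Fourier transform. Then $|\hat\chi|^2\le C_\chi\hat P$. By Parseval's identity,
$$L\sum_{r}\sum_{n\in\mathbb Z}\mu_r'\chi(x_r-x+nL)-\int\chi\to0$$
in mean square over $x\in[0,L)$. Replacing $\chi$ by $\mathbf 1_{[0,t)}$ changes the left side by at most $2\|\chi-\mathbf 1_{[0,t)}\|_1$ in mean absolute value. Such functions $\chi$ are dense in $L^1$, which proves (i).

**Part (ii).** We follow the linear programming method of Cohn and Kumar (2007), keeping track of the remainder. Rescale the circle to length $m$, so that the potential becomes $P_N(x)=P(\Delta_Nx)$ with $\Delta_N=L/m$.

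Let $z_i=\lceil i/2\rceil^2$ for $i\ge1$. Let $T_j$ be a sum of independent exponential variables with rates $z_i$, $i>j$. For $j\ge0$, define
$$\Pi_j(x)=\prod_{i>j}\Big(1-\frac{x^2}{z_i}\Big),\qquad f_j(s)=\int\mathbb E\big[e^{-(\Delta_N^2t-T_j)s};\,T_j<\Delta_N^2t\big]\,\varrho(dt).$$
Integrating out one exponential variable gives $(1-s/z_j)f_{j-1}(s)=f_j(s)-f_j(z_j)$. Set $s=x^2$, multiply by $\Pi_j(x)$, and sum over $j\ge1$. Since $\Pi_j\to1$ and $T_j\to0$, the sum telescopes to
$$P_N(x)=Q_N(x)+H_N(x),$$
where
$$Q_N(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2f_0(x^2),\qquad H_N(x)=\sum_{j\ge1}f_j(z_j)\Pi_j(x).$$

We have $\mathbb P[T_0<t]>0$ for every $t>0$, and $\Delta_N\to\Delta>0$. Hence $f_0\ge c_\Delta>0$ on $[0,1]$.

The function $\prod_{l>n}(1-x^2/l^2)$ is the Fourier transform of the probability density proportional to $\cos^{2n}(k/2)$ on $[-\pi,\pi]$. Each $\Pi_j$ is a product of two such functions. The coefficients $f_j(z_j)$ are nonnegative, and setting $x=0$ shows that they are summable. Also $H_N=P_N-Q_N=O(x^{-2})$. Therefore $\hat H_N$ is continuous, nonnegative, and zero outside $(-2\pi,2\pi)$.

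Poisson summation now has two consequences. First, the contribution of $H_N$ to $\mathcal E$ is at least $\hat H_N(0)/m$. Second, since $Q_N$ vanishes at nonzero integers,
$$\frac{E(\Delta_N)}L=\frac1m\sum_{n\in\mathbb Z}P_N(n)=\frac{Q_N(0)+\hat H_N(0)}m .$$
In the contribution of $Q_N\ge0$, keep only diagonal and consecutive pairs. This gives
$$Q_N(0)\sum_r\Big(\mu_r'-\frac1m\Big)^2+\sum_r\mu_r'\mu_{r+1}'Q_N(\gamma_r)\le\mathcal E-\frac{E(\Delta_N)}L=o(1/m).$$
By Cauchy–Schwarz, the first term yields $\sum_r|\mu_r'-1/m|\to0$. In particular, all but $o(m)$ weights exceed $1/(2m)$.

For every $\eta>0$, the function $Q_N$ is bounded below on $[0,1-\eta]$. The second term therefore shows that only $o(m)$ gaps are smaller than $1-\eta$. The gaps have mean exactly one, so
$$\frac1m\sum_r|\gamma_r-1|=\frac2m\sum_r(1-\gamma_r)_+\le2\eta+o(1).$$
Letting $\eta\to0$ completes the proof. ∎

### B.3 Proof of Statement 2 in Theorem 3.3 and of Theorem 3.4

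In this regime, $\varepsilon\asymp1/L=o(g^4)$ and $1/N=o(1/L)$. Let $\Delta=\lim L/m$, which is zero in Theorem 3.3. Put $\bar s=(s_+(0)+s_-(0))/2$.

**Step 1: an upper bound on the optimum.** Fix $\Delta'>0$ and choose $n$ with $L/n\to\Delta'$. Take the directions $\tau_{j_r}\mathbf u^*$ with $j_r=\lfloor rN/n\rfloor$, and the weights $a_r=a^*/n$. Then $D=O(N^{-2})$ and $M=1-\bar\lambda-D$.

We arrange $Z=0$ by balancing the two layers and choosing $b$ and $\mathbf w_0$. Without a skip connection, we instead split each neuron into two with opposite directions and half the weight. This cancels the linear part and uses $2n$ neurons.

To evaluate $V$, let $\rho^*(j)=\rho_y(\mathbf u^*,\tau_j\mathbf u^*)$, $\rho^{\mathbf p}(j)=\langle\mathbf p,\tau_j\mathbf p\rangle$, and $\delta=\rho^*-\rho^{\mathbf p}$. Parseval's identity and Lemma 4.3(ii) give
$$\|\delta\|\le\|\hat{\mathbf u}^*\|_\infty\Big\|\frac{\mathbf\Sigma_y\mathbf u^*}{v_y(\mathbf u^*)}-\mathbf p\Big\|+\|\hat{\mathbf p}\|_\infty\|\mathbf u^*-\mathbf p\|=o(\sqrt\ell),$$
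$$\|\tau_1\delta-\delta\|\le C\sqrt\ell\,\Big(\sqrt{K(\mathbf u^*)}+\sqrt{K(\mathbf p)}\Big)\le C/\sqrt\ell .$$
The points $j_s$ are separated by at least $\Delta'\ell/2$. On each interval between them, bound $\delta^2$ by its average plus its total variation. Uniformly in $r$, this gives
$$\sum_s\delta(j_s-j_r)^2\le\frac{2\|\delta\|^2}{\Delta'\ell}+2\|\delta\|\,\|\tau_1\delta-\delta\|=o(1).$$
For $|j|\le N/2$, we have $\rho^{\mathbf p}(j)\le Ce^{-|j|/(2\ell)}$ and, uniformly,
$$\rho^{\mathbf p}(j)=\frac{j/\ell}{\sinh(j/\ell)}+o(1).$$
Since $|\Phi(a)-\Phi(b)|\le(|a|+|b|)|a-b|$, it follows that $\sum_s\Phi(\rho^*(j_s-j_r))\to\sum_{l\in\mathbb Z}P(l\Delta')$ uniformly in $r$.

Now apply Lemma 4.2. If $\Delta>0$, take $n=m$. If $\Delta=0$, then $2n\le m$ eventually for each fixed $\Delta'$, and we let $\Delta'\to0$. In both cases, every near-optimal network satisfies
$$\mathcal L-\mathcal L_0\le\frac{\bar s\,(a^*)^2}{2L}\big(E(\Delta)+o(1)\big).\tag{16}$$
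Lemma A.3 therefore applies and gives Statement 1.

**Step 2: one shared filter.** By (2) and (16), $D=o(g^4)$. By Lemma 4.3(i), for every $\eta>0$ there is $c_\eta>0$ such that, for large $N$, any direction at distance more than $\eta$ from all $\pm\tau_j\mathbf p$ satisfies $G^*-G(\mathbf u)\ge c_\eta g^4$.

Hence there are $\eta_N\to0$ and a set $\mathcal S$ of neurons with $a_r>0$ such that $\sum_{r\notin\mathcal S}|a_r|\to0$ and
$$\|\mathbf u_r-\sigma_r\tau_{c_r}\mathbf p\|\le\eta_N\qquad(r\in\mathcal S)$$
for suitable signs and centers. Give the other neurons arbitrary signs and centers. Together with Lemma A.3, this proves Statement 2(a).

**Step 3: positions.** Let $x_r=c_r/\ell$, and let $\mu'$ be the probability vector proportional to $a_r\mathbf 1\{r\in\mathcal S\}$. Then $\|\mu-\mu'\|_1\to0$. Uniformly for $r,s\in\mathcal S$, with $x$ the cyclic distance between $x_r$ and $x_s$,
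$$v_y(\mathbf u_r)=s_y(0)+o(1),\qquad|\rho_y(\mathbf u_r,\mathbf u_s)|=\frac{x}{\sinh x}+o(1).$$

Fix $J\ge1$, and let $\mathcal E_J$ be the part of $\mathcal E$ coming from distances at most $J$. Since $P$ is bounded below on $[0,J]$,
$$\tilde V(\mathcal S)\ge(1-o(1))\,\bar s\,(a^*)^2\mathcal E_J .$$
By Lemma A.3, (2) and (16), we get $L\mathcal E_J\le E(\Delta)+o(1)$.

To control the remaining pairs, divide the circle into equal arcs of length between $1/2$ and $1$. The sum of their squared $\mu'$-masses is at most $\mathcal E_1/P(1)=O(1/L)$. Cauchy–Schwarz and the exponential decay of $P$ then give $\mathcal E-\mathcal E_J=O(e^{-cJ}/L)$.

Letting $J\to\infty$ verifies the hypothesis of Lemma 4.4. Part (i) of that lemma gives Statement 2(b), and part (ii) gives Theorem 3.4. ∎

## C. Analysis of the Non-Convolutional Regime

Here $\varepsilon=N^{-2/3}$ and $g^2=o(\sqrt\varepsilon)$. By (1), both $g^2I$ and $g^2\sqrt K$ are $o(\varepsilon+K)$, uniformly in $\mathbf u$. Lemma 4.1 then gives $G^*=G_0+o(\varepsilon)$ and
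$$G^*-G(\mathbf u)\ge cK(\mathbf u)-o(\varepsilon)\quad\text{for all unit }\mathbf u,\tag{17}$$
$$G^*-G(\mathbf u)=(1+o(1))\sum_ke(k)\nu_{\mathbf u}(k)+o(\varepsilon)\quad\text{if }K(\mathbf u)\le\sqrt\varepsilon.\tag{18}$$

Define $\psi(k)=\frac1{4\pi}\sum_ys_y(k)^2/s_y(0)\asymp1$ and
$$\Lambda=\min\Big\{\sum_k\big(\bar\lambda e(k)n_k+\psi(k)n_k^2\big):\ n_k\ge0,\ \sum_kn_k=a^*\Big\}.$$
The minimizer is $n_k^*=(\zeta-\bar\lambda e(k))_+/(2\psi(k))$ for some $\zeta>0$. Since $e(k)\asymp k^2$, the mass constraint gives $\zeta\asymp\varepsilon$. Thus $n^*$ is even, is at most $C\varepsilon$, and is supported on $k^2\le C\varepsilon$. In particular, $\Lambda=O(\varepsilon)$.

**Step 1: an upper bound on the optimum.** Draw $n=\lfloor m/2\rfloor$ independent real unit vectors with $\nu_{\mathbf u_r}=n^*/a^*$. Give each one independent uniform Fourier phases for $k>0$ and a random sign at $k=0$. Assign the weights $a^*/n$, and split each neuron as in Appendix B.3 so that $Z=0$.

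By (18), $D=\sum_ke(k)n_k^*+o(\varepsilon)$. The first term of (2) equals $D^2/2=o(\varepsilon)$. For $r\ne s$, the covariance $\langle\mathbf u_r,\mathbf\Sigma_y\mathbf u_s\rangle$ is a sum of independent symmetric terms. Its second moment is
$$\sum_k\tilde s_y(k)^2(n_k^*/a^*)^2=O(\varepsilon),$$
and its fourth moment is $O(\varepsilon^2)$. The terms with $r=s$ contribute $O(1/m)=o(\varepsilon)$ to $\tilde V$. Since $\Phi(\rho)\le\rho^2/\pi+C\rho^4$ and $v_y(\mathbf u_r)=s_y(0)+o(1)$,
$$\tfrac12\mathbb E\tilde V\le\sum_k\psi(k)(n_k^*)^2+o(\varepsilon).$$
Some realization attains this bound. By Lemma 4.2, every near-optimal network satisfies
$$\mathcal L-\mathcal L_0\le\Lambda+o(\varepsilon).\tag{19}$$
Lemma A.3 applies and gives Statement 1.

**Step 2: a matching lower bound.** For a near-optimal network, (17) gives $\sum_{a_r>0}a_rK(\mathbf u_r)=O(\varepsilon)$. Hence the set
$$\mathcal S=\{r:\ a_r>0,\ K(\mathbf u_r)\le\sqrt\varepsilon\}$$
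carries weight $a^*+o(1)$. Put $n_k=\sum_{r\in\mathcal S}a_r\nu_{\mathbf u_r}(k)$ and $\mathbf W=\sum_{r\in\mathcal S}a_r\mathbf u_r\mathbf u_r^\top$. Keeping only the diagonal in the Fourier basis gives
$$\sum_{r,s\in\mathcal S}a_ra_s\langle\mathbf u_r,\mathbf\Sigma_y\mathbf u_s\rangle^2=\|\mathbf\Sigma_y^{1/2}\mathbf W\mathbf\Sigma_y^{1/2}\|_F^2\ge\sum_k\tilde s_y(k)^2n_k^2 .$$
Combine this with (2), (18), Lemma A.3, and $\Phi(\rho)\ge\rho^2/\pi+\rho^4/(12\pi)$. Since $\sum_kn_k=a^*+o(1)$, we obtain
$$\mathcal L-\mathcal L_0\ge\Lambda-o(\varepsilon)+c\sum_{r,s\in\mathcal S}a_ra_s\,\rho_+(\mathbf u_r,\mathbf u_s)^4 .$$
Comparison with (19) yields
$$\sum_{r,s\in\mathcal S}a_ra_s\,\rho_+(\mathbf u_r,\mathbf u_s)^4=o(\varepsilon).\tag{20}$$

**Step 3: no shared filter.** Suppose that Statement 3 fails. Then, along a subsequence, there are $\eta>0$ and unit vectors $\mathbf q$ such that the neurons in $\mathcal S$ with $\max_j|\langle\mathbf u_r,\tau_j\mathbf q\rangle|\ge\eta$ have total weight at least $\eta$. Constants in this step may depend on $\eta$.

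By Markov's inequality, a subset of these neurons with weight at least $\eta/2$ has $K(\mathbf u_r)\le C\varepsilon$. Let $\bar{\mathbf q}$ be the projection of $\mathbf q$ onto $|k|\le C'\sqrt\varepsilon$. For large $C'$, each neuron in the subset has norm at most $\eta/4$ outside this band. It therefore satisfies $\max_j|\langle\mathbf u_r,\tau_j\bar{\mathbf q}\rangle|\ge3\eta/4$.

We have $\|\tau_j\bar{\mathbf q}-\tau_{j'}\bar{\mathbf q}\|\le C'\sqrt\varepsilon\,|j-j'|$. So the subset can be partitioned into at most $CN\sqrt\varepsilon=C/\varepsilon$ groups $\mathcal S_i$, each with a translate $\mathbf q_i$ of $\bar{\mathbf q}$ such that $|\langle\mathbf u_r,\mathbf q_i\rangle|\ge\eta/2$ for all $r\in\mathcal S_i$.

Let $\tilde{\mathbf u}_r=\mathbf\Sigma_+^{1/2}\mathbf u_r/\sqrt{v_+(\mathbf u_r)}$. Testing against $(\mathbf\Sigma_+^{-1/2}\mathbf q_i)^{\otimes4}$ gives
$$\sum_{r,s\in\mathcal S_i}a_ra_s\,\rho_+(\mathbf u_r,\mathbf u_s)^4=\Big\|\sum_{r\in\mathcal S_i}a_r\tilde{\mathbf u}_r^{\otimes4}\Big\|^2\ge c\Big(\sum_{r\in\mathcal S_i}a_r\Big)^2 .$$
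Summing over the groups and applying Cauchy–Schwarz gives a total of at least $c\varepsilon$. This contradicts (20) and proves Statement 3. ∎

## D. Proof of Proposition 3.5

By (2), for fixed $(\alpha_r,\mathbf w_r)_{r\in[m]}$, the square loss is a nonnegative quadratic in $(b,\mathbf w_0)$ whose Hessian is bounded below. Integrating first over these variables, and then using weight decay, gives $\int e^{-\mathcal L}\le C^n$.

The minimum $\mathcal L^*$ is at most $1/2$, and it is attained at a parameter vector of bounded norm. On the unit ball around that vector, the map from parameters to $f\in L^2$ is $C$-Lipschitz, and hence so is $\mathcal L$. Therefore $\mathcal L\le\mathcal L^*+1/(2N)$ on an admissible cube of side $c/(N\sqrt n)$. It follows that
$$\mathbb P\big[\mathcal L>\mathcal L^*+1/N\big]\le\frac{C^n\,e^{-(\beta-1)(\mathcal L^*+1/N)}}{\big(c/(N\sqrt n)\big)^n\,e^{-\beta(\mathcal L^*+1/(2N))}}\le(CN\sqrt n)^n\,e^{-\beta/(2N)}.$$
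Since $n\ge N$, the right side is at most $e^{-n}$ for the stated $\beta$. ∎
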